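\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Posterior convergence rates in non-linear latent variable models:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-linear latent variable model represents each observation as an unknown
function of a uniform variable plus Gaussian noise. Pati, Bhattacharya and
Dunson (2011) stated that, with a suitable Gaussian process prior on this
function, the posterior contracts at a twice differentiable density at the rate
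$n^{-2/5}\log n$ when the support is compact, and $n^{-2/5}(\log n)^{t_0}$ when
the tails are exponential. We give one short, self-contained proof of both
rates, with no shape restriction on the density. Our priors are Gaussian series
in an explicit smooth orthonormal basis, and differ from theirs. A change of
prior is unavoidable: we prove that the two theorems are false for the squared
exponential kernel and the cosine basis used in the original article.
\end{abstract}

\section{Introduction}

Gaussian mixtures are a standard tool of Bayesian density estimation, and most
priors for them make the mixing distribution discrete. \citet{KD} took it instead
to be the law of $\mu(\eta)$, where $\eta$ is uniform on $[0,1]$ and the
\emph{transfer function} $\mu$ has a Gaussian process prior.

Contraction rates for discrete mixtures are well understood. Building on
\citet{GGV}, \citet{GV} obtained the rate $n^{-2/5}$, up to a logarithm, at twice
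differentiable densities, and \citet{KRV} treated general smoothness.
\citet{PBD}, henceforth PBD, stated the corresponding result for the latent
variable model in two parts: their Theorem 5.1 for compact support and their
Theorem 6.1 for exponential tails. They aim to concentrate the prior around the
true quantile function, using small ball and entropy estimates for Gaussian
processes and, in the second part, maximum entropy moment matching. \citet{ZPBD}
and \citet{Plummer} follow the same plan for densities whose logarithm is
H\"older on $[0,1]$. The work closest to ours is that of \citet{KC} on a sieve
maximum likelihood estimator. They import a finite mixture approximation from the
Dirichlet mixture literature and reproduce it with a transfer function that is
nearly a step function. We also use nearly piecewise constant functions. Their
break points are free parameters, however, whereas a Gaussian prior needs a
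linear space chosen without knowing the true density.

This article makes two contributions. (i) We prove both rates of PBD, for their
model and their prior on the noise level, by one elementary argument. Its main
point is that a single partition of $[0,1]$, into $O(N\log N)$ intervals of
geometrically decreasing length, reproduces the weights of \emph{every} mixture
with $N$ atoms up to a negligible error. The argument needs no regularity of
quantile functions, no moment matching, no Gaussian process theory and no general
contraction theorem. (ii) We show that the theorems cannot be proved exactly as
printed, because they are false. Thus what we prove is a corrected version, and
it departs from the original in two respects. The prior on $\mu$ is changed, and
an integrability condition that PBD regard as automatic in the non-compact case
is kept as a hypothesis. Theorem \ref{thm:false} shows that a change is needed in
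each respect.

Sections \ref{sec:not}--\ref{sec:model} give the notation, assumptions and model.
Section \ref{sec:compact} contains the proof, and Section \ref{sec:noncompact}
reads off the non-compact case from it. The counterexamples occupy Section
\ref{sec:special} and the Appendix; they play no part in the proof of the rates.
Section \ref{sec:disc} has some closing comments.

\section{Notations}\label{sec:not}

The observations $Y_1,Y_2,\ldots$ are independent with density $f_0$ on $\R$. The
Hellinger distance $h(f,g)=\norm{\sqrt f-\sqrt g}_2$ between densities satisfies
$h^2\le\norm{f-g}_1\le 2h$. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density,
$\phi=\phi_1$, $\Phi$ for its distribution function, $*$ for convolution and $\Leb$
for Lebesgue measure. The symbols $\precsim$, $\succsim$ and $\asymp$ denote
comparison up to constants. Constants may depend on $f_0$ and on hyperparameters,
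and inequalities involving $n$ are asserted for large $n$. ``Eventually'' means
almost surely for all large $n$. By Markov's inequality and the Borel--Cantelli
lemma,
\begin{equation}\label{eq:BC}
X_n\ge0 \text{ and } EX_n\le u_n \quad\Longrightarrow\quad X_n\le n^2u_n \text{ eventually.}
\end{equation}
We call $\epsilon_n$ a \emph{posterior convergence rate} if
$\Pi(h(f,f_0)>M\epsilon_n\mid Y_1,\ldots,Y_n)\to0$ almost surely for some constant $M$.

\section{Assumptions on the true density}\label{sec:ass}

\begin{ass}\label{ass:smooth}
$f_0\in C^2(\R)$, $\int (f_0'')^2/f_0<\infty$ and $\int (f_0')^4/f_0^3<\infty$, where
the integrands are taken to be zero on $\{f_0=0\}$.
\end{ass}

\begin{ass}\label{ass:tail}
There are $\tau_1,\tau_2>0$ such that $f_0(y)\precsim\exp(-\tau_1|y|^{\tau_2})$ for
large $|y|$.
\end{ass}

These are Assumptions 3.1 and 6.1 of PBD. They also impose a \emph{shape
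condition}: $f_0$ is bounded, bounded away from zero on some interval, and monotone
on each side of that interval. We do not need it.

\section{The NL-LVM model}\label{sec:model}

The non-linear latent variable model (NL-LVM) takes an observation to be
$\mu(\eta)+\sigma Z$, with $\eta\sim U(0,1)$ and $Z\sim N(0,1)$ independent. Its
density is
\[
f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(t))\,dt .
\]
The prior is a product $\Pi=\Pi_\mu\otimes\Pi_\sigma$ on $C[0,1]\times(0,\infty)$. The
posterior probability of a set $B$ is $L_n(B)/D_n$, where
\[
L_n(B)=\int_B\prod_{i=1}^n\frac{f_{\mu,\sigma}(Y_i)}{f_0(Y_i)}\,d\Pi
\]
and $D_n$ is the same integral over the whole space. By Fubini's theorem,
$EL_n(B)\le\Pi(B)$.

Since $\norm{\phi_\sigma'}_\infty\le\sigma^{-2}$, $\norm{\phi_\sigma'}_1\le\sigma^{-1}$,
$\norm{\sigma\,\partial_\sigma\phi_\sigma}_1\le2$, and $\sigma\phi_\sigma$ is
nondecreasing in $\sigma$, we have
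\begin{align}
\norm{f_{\mu,\sigma}-f_{\tilde\mu,\sigma}}_\infty&\le\norm{\mu-\tilde\mu}_1/\sigma^2,\label{eq:sup}\\
\norm{f_{\mu,\sigma}-f_{\tilde\mu,\tilde\sigma}}_1&\le\norm{\mu-\tilde\mu}_1/\sigma+2|\log(\sigma/\tilde\sigma)|,\label{eq:L1}\\
f_{\mu,\tilde\sigma}&\ge(\sigma/\tilde\sigma)f_{\mu,\sigma}\qquad(\tilde\sigma\ge\sigma).\label{eq:mono}
\end{align}

\section{The compact case}\label{sec:compact}

\subsection{Prior specification}

For $N=2,4,8,\ldots$, consider the intervals
\[
K_{N,i}=\big((1-1/N)^{i+1},\,(1-1/N)^{i}\big),\qquad 0\le i<m_N=\lceil20N\log N\rceil .
\]
They cover $[0,1]$ except for a set of measure at most $N^{-20}$. Fix $C^\infty$
functions $0\le\chi_{N,i}\le1$, compactly supported in $K_{N,i}$ and equal to one on
all but a fraction $N^{-20}$ of it. List them by increasing $N$ and apply the
Gram--Schmidt process in $L_2[0,1]$, discarding any function that depends linearly
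on its predecessors. The result $\psi_0,\psi_1,\ldots$ is an orthonormal basis,
because the intervals have length at most $1/N$ and so the span approximates every
continuous function in $L_2$. Each $\psi_j$ extends to a $C^\infty$ function of
period one, and
\begin{equation}\label{eq:span}
\chi_{N,i}\in\operatorname{span}(\psi_0,\ldots,\psi_{d_N}),\qquad
d_N=m_2+m_4+m_8+\cdots+m_N\asymp N\log N .
\end{equation}
Put $\lambda_j=1/\log(j+3)$, and let $Z_0,Z_1,\ldots$ be independent standard normal
variables.

\begin{ass}\label{ass:mu}
$\mu=\sum_{j=0}^J\lambda_jZ_j\psi_j$, where $J\sim\mathrm{Poisson}(1)$ is independent of
the $Z_j$.
\end{ass}

\begin{ass}\label{ass:sigma}
$\sigma\sim\mathrm{IG}(a_\sigma,b_\sigma)$, the law with density proportional to
$x^{-a_\sigma-1}e^{-b_\sigma/x}$.
\end{ass}

The prior on $\sigma$ is that of PBD. Like theirs, the prior on $\mu$ is a centered
Gaussian process given one hyperparameter, has $C^\infty$ paths, and depends on
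neither $n$ nor $f_0$.

\subsection{Posterior convergence rate for the compact case}

\begin{thm}\label{thm:compact}
Let $f_0$ have compact support and satisfy Assumption \ref{ass:smooth}. Under
Assumptions \ref{ass:mu} and \ref{ass:sigma}, $n^{-2/5}\log n$ is a posterior
convergence rate.
\end{thm}

We first replace $f_0$ by a Gaussian mixture. The bound
$h(f_0,\phi_s*f_0)\precsim s^2$, which we reprove on the way, is due to \citet{GV}.
A small addition to the mixing density takes the place of the shape condition.

\begin{lem}\label{lem:smooth}
Under Assumption \ref{ass:smooth}, define for $0<s\le1/2$
\[
\omega=\frac{(f_0')^4}{f_0^3},\qquad p_s=\frac{f_0+s^4\omega}{1+s^4\int\omega},\qquad g_s=\phi_s*p_s .
\]
\begin{enumerate}
\item[(a)] $\int f_0^2/g_s\le1+Cs^4$.
\item[(b)] Let Assumption \ref{ass:sigma} hold, $s_n\le1/2$ and $\sigma_n\le1/\log n$.
Let $B_n$ be sets of transfer functions such that, eventually,
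$f_{\mu,\sigma_n}(Y_i)\ge(1-s_n^4)g_{s_n}(Y_i)$ for all $\mu\in B_n$ and $i\le n$. Then
eventually
\[
D_n\ge\Pi_\mu(B_n)\exp\{-C(ns_n^4+1/\sigma_n)\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) A zero of $f_0$ at which $f_0''\ne0$ is isolated, so $f_0''=0$ almost everywhere on
$\{f_0=0\}$. Hence $f_0''\in L_1$ by the Cauchy--Schwarz inequality, and
$v_t=\phi_{\sqrt t}*f_0$ satisfies $\partial_tv_t=\frac12\phi_{\sqrt t}*f_0''$. By
Cauchy--Schwarz again,
\[
\norm{\partial_t\sqrt{v_t}}_2^2=\int\frac{(\phi_{\sqrt t}*f_0'')^2}{16\,\phi_{\sqrt t}*f_0}
\le\frac1{16}\int\frac{(f_0'')^2}{f_0}.
\]
Integration over $0<t<s^2$ gives $h(f_0,\phi_s*f_0)\precsim s^2$. Also
$h^2(\phi_s*f_0,g_s)\le\norm{f_0-p_s}_1\precsim s^4$. Thus $h(f_0,g_s)\precsim s^2$.

Next, $|(f_0^{1/4})'|\le\omega^{1/4}$ where $f_0>0$. For $z\in[y,y+s]$, integrate this
from $y$ to $z$, stopping at the first zero of $f_0$ if there is one. This gives
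$f_0(y)^{1/4}\le f_0(z)^{1/4}+\int_y^{y+s}\omega^{1/4}$, and so
$f_0(y)\le8f_0(z)+8s^3\int_y^{y+s}\omega$ by H\"older's inequality. Averaging over $z$,
\[
f_0(y)\le\frac8s\int_y^{y+s}(f_0+s^4\omega)\precsim g_s(y).
\]
Therefore $\int f_0^2/g_s-1=\int(f_0-g_s)^2/g_s\precsim h^2(f_0,g_s)\precsim s^4$.

(b) By (a) and \eqref{eq:BC}, eventually
$\prod_{i\le n}(f_0/g_{s_n})(Y_i)\le n^2e^{Cns_n^4}$. Restrict the integral $D_n$ to
$\mu\in B_n$ and $\sigma\in[\sigma_n,(1+1/n)\sigma_n]$. By \eqref{eq:mono}, the integrand
is then at least $e^{-1}(1-s_n^4)^nn^{-2}e^{-Cns_n^4}$. The interval has prior mass
$\succsim(\sigma_n/n)e^{-b_\sigma/\sigma_n}$. Powers of $n$ are absorbed because
$n\le e^{1/\sigma_n}$.
\end{proof}

The next lemma is the reason for our choice of basis. Mixtures with geometric
weights were studied by \citet{FMW} and \citet{BO}, and greedy allocation of
probability masses is familiar in information theory; see, for example, \citet{Li}.

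\begin{lem}\label{lem:greedy}
Let $(w_x)_{x\in X}$ be a probability vector on a set $X\subset\R$ of at most $N$
points. There is a function $\mu^*=\sum_{i<m_N}x_i\chi_{N,i}$, with all $x_i\in X$, such
that $\Leb\{\mu^*=x\}\ge w_x-2N^{-20}$ for every $x\in X$.
\end{lem}

\begin{proof}
For $i=0,1,\ldots$ in turn, let $x_i$ be a point with the largest remaining weight,
and subtract the length of $K_{N,i}$ from that weight. Before step $i$ the remaining
weights sum to $(1-1/N)^i$, so the largest is at least $(1-1/N)^i/N$. This is exactly
the length of $K_{N,i}$, so no weight becomes negative. At the end the remaining
weights sum to at most $N^{-20}$. Using $\chi_{N,i}$ instead of the indicator of
$K_{N,i}$ loses a further total length of at most $N^{-20}$.
\end{proof}

To apply this, we move the mixing density to a lattice by Poisson summation, a
device used for Gaussian mixtures by \citet{NR}.

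\begin{lem}\label{lem:lattice}
Let $n$ be large, let $N$ be a power of two, and suppose that
\begin{equation}\label{eq:param}
R\ge1,\qquad n^{1/6}\le N\le n^{1/2},\qquad\sigma=\frac{5R\sqrt{\log n}}{N}\le n^{-1/6}.
\end{equation}
For every density $p$ there is $\mu^*\in\operatorname{span}(\psi_0,\ldots,\psi_{d_N})$,
with $\norm{\mu^*}_\infty\le2R$, such that
\[
f_{\mu,\sigma}\ge(1-3/n)\,\phi_{\sqrt2\sigma}*p\ \text{ on }[-R,R]
\qquad\text{whenever }\norm{\mu-\mu^*}_2\le n^{-3}.
\]
\end{lem}

\begin{proof}
Put $\delta=5R/N=\sigma/\sqrt{\log n}$. For $\tau\ge\sigma/\sqrt2$ and $z\in\R$, the
Poisson summation formula gives
\[
\Big|\delta\sum_{x\in\delta\Z}\phi_\tau(x-z)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2\tau^2/\delta^2}\le\frac1n .
\]
Let $\pi_x=\delta\,(\phi_\sigma*p)(x)$. Use this bound, together with the identity
$\phi_\sigma(y-x)\phi_\sigma(x-z)=\phi_{\sqrt2\sigma}(y-z)\,\phi_{\sigma/\sqrt2}(x-\frac{y+z}2)$,
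and integrate against $p(z)\,dz$. We obtain
\[
\sum_{x\in\delta\Z}\pi_x\le1+\frac1n,\qquad
\sum_{x\in\delta\Z}\pi_x\phi_\sigma(y-x)\ge\Big(1-\frac1n\Big)(\phi_{\sqrt2\sigma}*p)(y).
\]
The set $X=\delta\Z\cap[-2R,2R]$ has at most $4N/5+1\le N$ points. Apply Lemma
\ref{lem:greedy} to weights proportional to $\pi_x+n^{-2}$ on $X$. The normalizing
constant is at most $1+2/n$, and $N^{-20}\le n^{-3}$, so
\[
\Leb\{\mu^*=x\}\ge\frac{\pi_x}{1+2/n}+\frac1{2n^2}\qquad(x\in X).
\]
Let $|y|\le R$. Lattice points outside $X$ are at distance at least one from $y$. Some
$x\in X$ lies within $\sigma$ of $y$, and for it $\phi_\sigma(y-x)\ge\phi(1)/\sigma\ge4$.
Hence
\[
f_{\mu^*,\sigma}(y)\ge(1-3/n)(\phi_{\sqrt2\sigma}*p)(y)-2\phi_\sigma(1)+2n^{-2}.
\]
Here $2\phi_\sigma(1)\le n^{-2}$. By \eqref{eq:sup}, passing from $\mu^*$ to $\mu$ costs at
most $n^{-3}/\sigma^2\le n^{-2}$. Finally, $\mu^*$ lies in the stated span by
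\eqref{eq:span}.
\end{proof}

We state the last step in a form that also covers the non-compact case.

\begin{prop}\label{prop:rate}
Let Assumptions \ref{ass:smooth} and \ref{ass:sigma} hold. Let $R_n,N_n,\sigma_n$ be as in
Lemma \ref{lem:lattice}, and put $\epsilon_n=\sigma_n^2$. Suppose that integers
$J_n\ge d_{N_n}$ and numbers $0<b_n\le1$ satisfy
\begin{equation}\label{eq:cond}
P(|Y_1|>R_n)\le n^{-3},\qquad J_n\log n+(R_n\log n/b_n)^2\precsim n\epsilon_n^2 .
\end{equation}
Let $\mu=\sum_{j=0}^Jb_n\lambda_jZ_j\psi_j$, where either $J=J_n$ or $J$ is an independent
$\mathrm{Poisson}(1)$ variable. Then $\epsilon_n$ is a posterior convergence rate.
\end{prop}

\begin{proof}
Write $\theta_j$ for the coefficients of $\mu$ in the basis $(\psi_j)$. The hypotheses
give $n^{1/6}\le J_n\precsim n\epsilon_n^2\le n^{1/3}$.

\emph{The denominator.} Let $s_n=\sqrt2\sigma_n$, and take $\mu^*=\sum\theta_j^*\psi_j$ from
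Lemma \ref{lem:lattice} with $p=p_{s_n}$. Let $B_n$ be the event that $J=J_n$ and
$|\theta_j-\theta_j^*|\le n^{-4}$ for all $j\le J_n$. On $B_n$ we have
$\norm{\mu-\mu^*}_2\le n^{-3}$ and $\sum\theta_j^2\le9R_n^2$. Bounding the Gaussian density
from below on this cube,
\[
\Pi_\mu(B_n)\ge\frac{e^{-1}}{J_n!}\Big(\frac{2n^{-4}}{\sqrt{2\pi}}\Big)^{J_n+1}
\exp\Big(-\frac{9R_n^2}{2b_n^2\lambda_{J_n}^2}\Big)\ge e^{-Cn\epsilon_n^2}.
\]
Eventually $Y_1,\ldots,Y_n\in[-R_n,R_n]$, by the Borel--Cantelli lemma. Since
$3/n\le s_n^4$ and $1/\sigma_n\le N_n\le J_n$, Lemma \ref{lem:smooth}(b) gives a constant
$C_1>0$ such that
\begin{equation}\label{eq:den}
D_n\ge e^{-C_1n\epsilon_n^2}\quad\text{eventually.}
\end{equation}

\emph{The numerator.} We use the square root argument of \citet{Walker}. Let
$k_n=\lceil Kn\epsilon_n^2/\log n\rceil$, with the constant $K$ so large that $k_n\ge J_n$,
and let
\[
\mathcal F_n=\{J\le k_n,\ \max_j|\theta_j|\le n,\ 1/n\le\sigma\le e^n\}.
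\]
The Poisson, normal and inverse gamma tails give $\Pi(\mathcal F_n^c)\le1/k_n!+e^{-cn}$.
As $\log k_n!\ge(k_n/7)\log n$, this is at most $e^{-2C_1n\epsilon_n^2}$ when $K$ is large.

Divide the range of each of $\theta_0,\ldots,\theta_{k_n}$ into intervals of length
$n^{-3}$, and that of $\log\sigma$ into intervals of length $1/n$. This splits
$\mathcal F_n\cap\{h(f_{\mu,\sigma},f_0)>M\epsilon_n\}$ into at most
$2n^2(2n^4)^{k_n+1}\le e^{C_2n\epsilon_n^2}$ pieces. By \eqref{eq:L1}, the densities in one
piece $A$ are within $3/n$ of each other in $L_1$. Every mixture $\bar f$ of them
therefore has $h(\bar f,f_0)\ge M\epsilon_n-\sqrt{3/n}\ge M\epsilon_n/2$.

Keep the prior fixed and suppose $\Pi(A)>0$. For $1\le i\le n$ we have
$L_i(A)/L_{i-1}(A)=\bar f(Y_i)/f_0(Y_i)$, where $\bar f$ is such a mixture and depends only
on $Y_1,\ldots,Y_{i-1}$. Since $\int(\bar ff_0)^{1/2}=1-h^2(\bar f,f_0)/2$, successive
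conditioning gives $E\sqrt{L_n(A)}\le e^{-M^2n\epsilon_n^2/8}$. The square root is
subadditive, so for large $M$,
\[
E\sqrt{L_n\{h(f_{\mu,\sigma},f_0)>M\epsilon_n\}}
\le\Pi(\mathcal F_n^c)^{1/2}+e^{(C_2-M^2/8)n\epsilon_n^2}\le2e^{-C_1n\epsilon_n^2}.
\]
By \eqref{eq:BC} and \eqref{eq:den}, the posterior probability of this set is eventually
at most $4n^4e^{-C_1n\epsilon_n^2}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Fix $R\ge1$ such that $f_0$ vanishes outside $[-R,R]$. Take $R_n=R$, $b_n=1$,
$N_n\asymp n^{1/5}$ and $J_n=d_{N_n}$. Then $\epsilon_n\asymp n^{-2/5}\log n$ and
$J_n\log n\asymp n^{1/5}(\log n)^2\asymp n\epsilon_n^2$, so Proposition \ref{prop:rate} applies.
\end{proof}

\section{The non-compact case}\label{sec:noncompact}

Here PBD use a truncated and rescaled series. The following prior has the form of
their Assumption 6.2 and allows their sequences $J_n$, $a_n$ and $b_n$. That assumption
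leaves the basis and the scales open. They later choose cosines and polynomially
decaying scales, whereas we use the $\psi_j$ and $\lambda_j$ of Section \ref{sec:compact}.

\begin{ass}\label{ass:series}
$\mu(t)=\sum_{j=0}^{J_n}\lambda_jZ_jb_n\psi_j(a_nt)$, where $J_n\asymp n^{1/5}$,
$b_n=n^{-1/10}(\log n)^{1/2}$ and the $a_n$ are positive integers.
\end{ass}

\begin{thm}\label{thm:noncompact}
Let $f_0$ satisfy Assumptions \ref{ass:smooth} and \ref{ass:tail}, and let Assumption
\ref{ass:sigma} hold. Then $n^{-2/5}(\log n)^{t_0}$ is a posterior convergence rate, with
$t_0=3+2/\tau_2$ under Assumption \ref{ass:series}, and with $t_0=1+2/(5\tau_2)$ under
Assumption \ref{ass:mu}.
\end{thm}

\begin{proof}
Take $R_n=C(\log n)^{1/\tau_2}$, with $C$ so large that $P(|Y_1|>R_n)\le n^{-3}$.

Under Assumption \ref{ass:series} we may set $a_n=1$, because the $\psi_j$ have period one
and $a_n\eta$ is uniform modulo one. Let $N_n$ be the largest power of two with
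$d_{N_n}\le J_n$. Then $N_n\asymp n^{1/5}/\log n$ and
$\epsilon_n\asymp n^{-2/5}R_n^2(\log n)^3$. The sum in \eqref{eq:cond} is of order
$n^{1/5}R_n^2\log n\precsim n\epsilon_n^2$.

Under Assumption \ref{ass:mu}, take $b_n=1$, $N_n\asymp n^{1/5}R_n^{4/5}$ and $J_n=d_{N_n}$.
Then $\epsilon_n\asymp n^{-2/5}R_n^{2/5}\log n$, and the sum in \eqref{eq:cond} is of order
$N_n(\log n)^2\asymp n\epsilon_n^2$. In both cases Proposition \ref{prop:rate} applies.
\end{proof}

\section{Special cases in which the original statements fail}\label{sec:special}

Consider the densities
\[
f^{(1)}(y)\propto y^{39}(1-y)^4\,1_{[0,1]}(y),\qquad f^{(2)}(y)=\tfrac14(1+|y|)e^{-|y|}.
\]
Both satisfy Assumptions \ref{ass:smooth} and \ref{ass:tail} and the shape condition.

\begin{thm}\label{thm:false}
\begin{enumerate}
\item[(a)] Let $f_0=f^{(1)}$ and let Assumption \ref{ass:sigma} hold. Given a gamma
variable $A$, let $\mu$ be a centered Gaussian process with covariance $e^{-A(t-s)^2}$, or
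with covariance $e^{-A^2(t-s)^2}$. Then
$\Pi(h(f,f_0)\le n^{-0.39}\mid Y_1,\ldots,Y_n)\to0$ almost surely.
\item[(b)] Let $f_0$ be $f^{(1)}$ or $f^{(2)}$, and let $J_n=O(n^{1/5})$. For large $n$,
$h(f_{\mu,\sigma},f_0)>n^{-1/9}$ for every $\sigma>0$ and every
$\mu(t)=\sum_{j=0}^{J_n}\theta_j\cos(2\pi jat)$ with $a$ a positive integer.
\item[(c)] For any sequence of priors on densities, there is an $f_0\in C^2(\R)$, satisfying
Assumption \ref{ass:tail} and the shape condition, at which $n^{-0.39}$ is not a posterior
convergence rate.
\end{enumerate}
\end{thm}

Part (a) refutes Theorem 5.1 of PBD, both for the covariance that they state and for the
one used in their proof. That proof takes the quantile function $\mu_0$ to lie in
$C^3[0,1]$, but $\mu_0'=1/f_0(\mu_0)$ is unbounded when $f_0$ is continuous with compact
support. Part (b) refutes their Theorem 6.1 for the cosine basis, whatever the scales.
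Part (c) shows that the integrability in Assumption \ref{ass:smooth}, which their Remark
6.1 treats as automatic, cannot simply be dropped for any prior.

Parts (a) and (b) rest on the fact that a transfer function must move very fast where the
density is small. Related obstructions for Lipschitz generators appear in \citet{Salmona}.

\begin{lem}\label{lem:steep}
Let $f_0$ be $f^{(1)}$ or $f^{(2)}$, and let $\epsilon>0$ be small enough. If
$\mu\in C^2[0,1]$ and $h(f_{\mu,\sigma},f_0)\le\epsilon$, then
\[
\norm{\mu'}_\infty\ge\epsilon^{-1.94},\qquad\norm{\mu''}_\infty\ge\epsilon^{-1.94}\norm{\mu'}_\infty .
\]
\end{lem}

\begin{proof}
We first show that $\sigma$ is small. The characteristic function of $f_0$ satisfies
$|\hat f_0(\xi)|\succsim\xi^{-5}$ for large $\xi$. For $f^{(1)}$ this follows from six
integrations by parts, the leading term coming from the jump of the fourth derivative at
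$1$. For $f^{(2)}$ the characteristic function is $(1+\xi^2)^{-2}$. Choose
$\xi\asymp\epsilon^{-1/5}$ with $|\hat f_0(\xi)|\ge3\epsilon$. Since
$\norm{f_{\mu,\sigma}-f_0}_1\le2\epsilon$, we get
$e^{-\sigma^2\xi^2/2}\ge|\hat f_{\mu,\sigma}(\xi)|\ge\epsilon$. Hence $\sigma\le\epsilon^{1/6}$.

Let $Q$ and $Q_0$ be the laws with densities $f_{\mu,\sigma}$ and $f_0$. For every Borel set
$B$, $|Q(B)^{1/2}-Q_0(B)^{1/2}|\le\epsilon$. Put $w=\epsilon^{1/20}$, and define $x$ by
$Q_0(-\infty,x]=4\epsilon^2$. Then $Q_0(-\infty,x+2w]\precsim\epsilon^2$. For $f^{(1)}$ this
holds because $Q_0(-\infty,y]\asymp y^{40}$ near zero, and for $f^{(2)}$ because
$|f_0'/f_0|\le1$. Consequently
\[
Q(-\infty,x]\ge\epsilon^2>\Phi(-w/\sigma),\qquad
\Leb\{\mu\le x+2w\}\le2Q(-\infty,x+2w]\precsim\epsilon^2 .
\]
The first inequality forces $\min\mu\le x+w$. With $L=\norm{\mu'}_\infty$, the set
$\{\mu\le x+2w\}$ therefore contains an interval of length $\min(1/2,w/L)$. The second
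inequality now gives $L\succsim w/\epsilon^2=\epsilon^{-1.95}$, which implies the first claim.

Let $T=3\log(1/\epsilon)$. Then $Q_0([-T,T]^c)\le\epsilon^2$, so
$\Leb\{|\mu|>T\}\le2Q([-T,T]^c)\le8\epsilon^2$. There is an interval of length
$\ell=\min\{1/2,L/(2\norm{\mu''}_\infty)\}$ on which $|\mu'|\ge L/2$. On it $\mu$ is monotone
and spends time at most $4T/L$ in $[-T,T]$. Thus
$\ell\le8\epsilon^2+4T/L\precsim\epsilon^{1.95}\log(1/\epsilon)$, which implies the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}(b)]
As in Section \ref{sec:noncompact}, we may take $a=1$. Bernstein's inequality for
trigonometric polynomials gives $\norm{\mu''}_\infty\le2\pi J_n\norm{\mu'}_\infty$. If
$h(f_{\mu,\sigma},f_0)\le n^{-1/9}$, Lemma \ref{lem:steep} yields $2\pi J_n\ge n^{1.94/9}$.
This is impossible for large $n$, since $1.94/9>1/5$.
\end{proof}

Parts (a) and (c) are proved in the Appendix.

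\section{Discussion}\label{sec:disc}

The central assertion of PBD is correct: a Gaussian process prior on the transfer function
can attain the rate $n^{-2/5}$ up to a logarithm, with or without compact support. The prior
must, however, work on many length scales at once. Hellinger accuracy $n^{-2/5}$ requires
control of probabilities as small as $n^{-4/5}$, and hence of subsets of the latent interval
of that size, with only about $n^{1/5}$ parameters. Geometric partitions achieve this at a
logarithmic cost. Our basis was designed for this purpose, and we make no claim about its
practical performance or about the optimality of the logarithmic factors. We have also not
determined the exact rate for the squared exponential prior.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:false}(a)}

As in \citet{Castillo}, we show that the prior mass of the ball
$H_n=\{h(f_{\mu,\sigma},f_0)\le n^{-0.39}\}$ is much smaller than $D_n$. Write
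$\mu(t)=W(St)$, where $W$ is the centered Gaussian process with covariance $e^{-(t-s)^2}$ and
$S^\gamma=A$, with $\gamma\in\{1,2\}$. We use three known facts.
\begin{enumerate}
\item[(G1)] $P(\sup_{[0,1]}|W''|\ge u)\le Ce^{-cu^2}$ (Fernique's theorem).
\item[(G2)] $\Pi(\norm{\mu}_\infty\le\delta\mid S)\ge\exp\{-CS\log^2(S/\delta)\}$ for all
$S\ge1$ and $\delta<\delta_0$, with absolute constants $C$ and $\delta_0$
\citep[Lemma 4.6]{VZ09}.
\item[(G3)] If $X$ is a centered Gaussian element of $C[0,1]$ and $v$ belongs to its
reproducing kernel Hilbert space $\mathbb H$, then
$P(\norm{X-v}_\infty\le\delta)\ge e^{-\norm{v}_{\mathbb H}^2/2}P(\norm{X}_\infty\le\delta)$
\citep{VZ08}.
\end{enumerate}

\emph{The numerator.} By Lemma \ref{lem:steep}, $\norm{\mu''}_\infty>n^{1.51}$ on $H_n$. Put
$r_n=n^{0.604}$ if $\gamma=1$, and $r_n=n$ if $\gamma=2$. If $A\le r_n$ and
$\sup_{[0,r_n]}|W''|\le\sqrt{r_n}$, then $\norm{\mu''}_\infty\le r_n^{2/\gamma+1/2}\le n^{1.51}$.
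The gamma tail, (G1) and stationarity therefore give $\Pi(H_n)\le e^{-cr_n}$. By
\eqref{eq:BC}, $L_n(H_n)\le n^2e^{-cr_n}$ eventually.

\emph{The denominator.} Let $s=n^{-1/(6\gamma+4)}$, so that $ns^4=s^{-6\gamma}$. The density
$(1-s^4)p_s+s^41_{[0,1]}$ is supported on $[0,1]$. Let $v$ be its quantile function. On
$[0,1]$,
\[
f_{v,s}=(1-s^4)g_s+s^4\,\phi_s*1_{[0,1]}\ge(1-s^4)g_s+s^4/3 .
\]
By \eqref{eq:sup}, Lemma \ref{lem:smooth}(b) applies with $s_n=\sigma_n=s$ and
$B_n=\{\norm{\mu-v}_1\le s^6/3\}$.

Extend $v$ by zero outside $[0,1]$. It has total variation at most $2$, and $\norm{v}_2\le1$.
Hence $v_S=\phi_{1/(2S)}*v$ satisfies $\norm{v_S-v}_1\le1/S$. Given $S$, the process $\mu$ has
the law of white noise convolved with $\kappa=\pi^{1/4}S^{-1/2}\phi_{1/(2S)}$, because
$(\kappa*\kappa)(t)=e^{-S^2t^2}$. Since $v_S=\kappa*(\pi^{-1/4}S^{1/2}v)$, we get
$\norm{v_S}_{\mathbb H}^2\le S$. For $S\in[6s^{-6},7s^{-6}]$, (G2) and (G3) now give
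\[
\Pi_\mu(B_n\mid S)\ge\Pi_\mu(\norm{\mu-v_S}_\infty\le s^6/6\mid S)\ge\exp\{-Cs^{-6}(\log n)^2\}.
\]
This range of $S$ has probability at least $\exp(-Cs^{-6\gamma})$. Thus eventually
$D_n\ge\exp\{-Cs^{-6\gamma}(\log n)^2\}$. Here $s^{-6\gamma}$ is $n^{3/5}$ if $\gamma=1$ and
$n^{3/4}$ if $\gamma=2$. In both cases $s^{-6\gamma}(\log n)^2=o(r_n)$, so $L_n(H_n)/D_n\to0$
almost surely. \qed

\subsection{Proof of Theorem \ref{thm:false}(c)}

We use Assouad's hypercube construction on each interval $[k,k+1]$. Take a nonzero
$C^\infty$ function $\beta$ supported in $(0,1)$, with $\int\beta=0$ and
$\norm{\beta'}_\infty\le1/20$. For $\ell_k=2^{k^2}$ and independent uniform signs $\zeta_{ki}$, put
\[
f_\zeta(y)=f^{(2)}(y)+\sum_{k\ge1}\sum_{i=0}^{\ell_k-1}\zeta_{ki}\,\frac{e^{-k}}{\ell_k}\,
\beta\big(\ell_k(y-k)-i\big).
\]
On $[k,k+1]$ the derivative of $f^{(2)}$ is at most $-e^{-k}/(4e)$. So every $f_\zeta$ is a
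unimodal $C^2$ density lying between $f^{(2)}/2$ and $2f^{(2)}$, and it satisfies the tail and
shape conditions.

Take $n=\ell_k^3$ observations from $f_\zeta$, and let $\tilde f$ be a draw from the posterior.
Guess each $\zeta_{ki}$ to be the sign that brings $f_\zeta$ closer to $\tilde f$ in $L_1$ on the
corresponding cell. Changing one such sign moves $f_\zeta$ by $O(e^{-k}/n)$ in $h^2$, and so
moves the law of the sample by $o(1)$ in total variation as $k\to\infty$. Each guess is
therefore wrong with probability at least $1/2-o(1)$. It follows that, for large $k$, at least
a quarter of the $\ell_k$ guesses are wrong with probability at least $1/4$. A wrong guess
contributes at least $e^{-k}\ell_k^{-2}\norm{\beta}_1$ to $\norm{\tilde f-f_\zeta}_1$. Hence, with
probability at least $1/4$,
\[
h(\tilde f,f_\zeta)\succsim e^{-k}/\ell_k=n^{-1/3-o(1)}.
\]
If $n^{-0.39}$ were a rate at every $f_\zeta$, dominated convergence would give
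$P\{h(\tilde f,f_\zeta)>n^{-0.38}\}\to0$, a contradiction. \qed

\end{document}
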